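# On the sharp threshold for the consensus shift of nonlinear averaging dynamics on hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Group interactions can change the value on which a network agrees. For nonlinear averaging with three-body interactions, Cruciani, Giacomelli and Lee showed, under density and mixing assumptions, that the consensus is an explicit multiple of the degree-weighted initial average. They suggested that this *shift law* might hold on general hypergraphs. We determine how far it extends for independent unbiased $\pm1$ initial states and a fixed positive $C^2$ interaction function with nonzero slope at the origin.

The answer is given by the effective degree $d$, the inverse of the largest probability that two random neighbors of a vertex coincide. On connected 3-uniform hypergraphs with $n$ vertices and no dominant vertex, the law always holds if $d\gg\log^2 n$, and it can fail with $d\ge K\log^2 n$ for any constant $K$. For $\log n\ll d\le n^{1/200}$, we construct hypergraphs on which the consensus is, with high probability, at least $\exp(c\log n/\sqrt d)$ times its predicted value. For $\log n\ll d\ll\log^2 n$, we construct hypergraphs on which the predicted sign is wrong with probability tending to $1/2$. Our examples are highly irregular and mix slowly.

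## 1 Introduction

In DeGroot's model [DeG74], agents repeatedly average the opinions of their neighbors. On a connected non-bipartite graph they agree on $\bar\mu=\sum_i\pi_ix_i^{(0)}$, where $\pi_i$ is the share of the total degree held by agent $i$. The identification of influence with $\pi_i$ underlies the theory of the wisdom of crowds [GJ10]. Fluctuations of the consensus under asynchronous linear updates are studied in [EPP22].

With nonlinear group interactions, the average is no longer conserved. Neuhäuser, Mellor and Lambiotte [NML20] observed such a drift in a continuous-time three-body model. They also found that hyperedges placed asymmetrically between two communities favor one of them. Shang [Sha22] gave conditions for consensus and conservation in a related model.

Cruciani, Giacomelli and Lee [CGL23] analyzed the discrete-time dynamics

$$
x_i^{(t+1)}=\frac{\sum_{\{j,k\}\in N_i}s\big(\lambda|x^{(t)}_j-x^{(t)}_k|\big)\,\big(x^{(t)}_j+x^{(t)}_k\big)/2}{\sum_{\{j,k\}\in N_i}s\big(\lambda|x^{(t)}_j-x^{(t)}_k|\big)},\tag{1}
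$$

where $N_i$ is the set of pairs forming a hyperedge with $i$. The standard example is $s(u)=e^u$. For unbiased random signs as initial states, their main theorem says that the consensus $x^\infty$ satisfies

$$
x^\infty=(\kappa+o(1))\,\bar\mu\quad\text{with high probability},\qquad \kappa:=\frac{2}{1+s(2\lambda)}.\tag{2}
$$

We call (2) the *shift law*. The unbiased case is the delicate one, because $\bar\mu$ is itself a small fluctuation, of order $\|\pi\|_2$.

Besides a mixing condition, [CGL23] requires $d\gg\log n/\|\pi\|_2$, where $d$ is the effective degree defined in Section 2. When degrees are comparable, this reads $d\gg\sqrt n\log n$. On the basis of simulations, the authors suggest that the law may hold for general topologies. We know of no later improvement of their theorem in the literature.

**Our contribution.** For unbiased initial states, we show that the threshold for the shift law on general hypergraphs is $d\asymp\log^2n$.

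Our main result is the lower bound (Theorem 3.2). We construct hypergraphs of polynomially large minimum degree on which the first round behaves as (2) predicts, and after which all states are uniformly $o(1)$. The later rounds nevertheless multiply the influence of a small set of vertices by at least $\exp(c\log n/\sqrt d)$. For $\log n\ll d\ll\log^2n$, this set can be made to decide the sign of the consensus while contributing a negligible part of $\bar\mu$.

The mechanism is as follows. Suppose that two communities have states differing by $u$ and are joined by suitably oriented hyperedges. A small perturbation then passes from the smaller community to the larger one with a gain of $1+\Theta(|\lambda u|)$. The initial noise makes $|u|$ of order $d^{-1/2}$, and the gain does not depend on the sign of $u$. We arrange for the perturbation to cross $\Theta(\log n)$ communities, each on its own time scale.

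The matching upper bound (Theorem 3.1) shows that no hypergraph does worse. For $d\ge\log^2n$, the relative error in (2) is $O(\log n/\sqrt d)$ in $L^2$, whatever the spectral gap and the degree ratio.

### 1.1 Link to changes of measure

We express the difference of two trajectories through a reweighted random walk. Linearizing in this way, and controlling the weight by a quadratic variation, is standard for backward stochastic differential equations with quadratic growth [AIR07, Kaz94]. We also use a discrete Hellinger process [JS03]. These ideas are borrowed, but the estimates we need are proved here. We do not rely on the results of [CGL23].

### 1.2 Structure of the paper

Section 2 fixes notation. Section 3 states the main results and deduces them from Propositions 5.2 and 6.1. Section 4 contains deterministic estimates, and Section 5 bounds the influence of a vertex. Section 6 gives the construction.

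## 2 Notation and definitions

**Hypergraph.** Let $\Gamma=(V,H)$ be a connected, simple, 3-uniform hypergraph with at most $n$ vertices. Put

$$D_i=2|N_i|,\qquad \mathrm{vol}=\sum_iD_i,\qquad \pi_i=D_i/\mathrm{vol}\ge n^{-3},\qquad \pi(x)=\sum_i\pi_ix_i.$$

We write $\langle f\rangle_i$ for the average of $f(j,k)$ over the $D_i$ ordered pairs with $\{j,k\}\in N_i$. A sequence of hypergraphs has *no dominant vertex* if $\max_i\pi_i=o(\|\pi\|_2)$. This is equivalent to the third-moment assumption of [CGL23].

**Motif graph.** The random walk on the motif graph has transition matrix $P$, given by $(Px)_i=\langle x_j\rangle_i$. It is irreducible, aperiodic and reversible with respect to $\pi$. The *effective degree* is

$$d(\Gamma):=\min_{i\in V}\Big(\sum_jP_{ij}^2\Big)^{-1}.$$

It is at most $n$ and at most $\min_iD_i$. Throughout, $d$ is a lower bound on $d(\Gamma)$, and

$$\eta:=\sqrt{\frac{\log n}{d}},\qquad \tau:=\frac{\log n}{\sqrt d}.$$

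For $d=d(\Gamma)$, the parameter $\varepsilon$ of [CGL23] is a constant multiple of $\eta$.

**Dynamics.** We always make the following assumption.

**Assumption 2.1.** The number $\lambda\neq0$ is fixed. The function $s$ is positive and $C^2$ on $[-2|\lambda|,2|\lambda|]$, and $s(0)=s'(0)=1$.

Constants $c,C>0$ depend only on $s$ and $\lambda$ and may change from line to line. Put $w(u)=s(\lambda|u|)$, with the convention $w'(0)=0$. Then $w'$ is odd and bounded, and

$$w(u)=1+\lambda|u|+O(u^2),\qquad uw'(u)=\lambda|u|+O(u^2).\tag{3}$$

The update (1) is $x^{(t+1)}=F(x^{(t)})$, where

$$F(x)_i=\frac{\langle w(x_j-x_k)\,x_j\rangle_i}{\langle w(x_j-x_k)\rangle_i}.$$

Each round applies a stochastic matrix that dominates $cP$ entrywise, and some power of $P$ is positive. Hence all states converge to a common value $x^\infty$.

**Probability.** The initial state $x^{(0)}=\xi$ is uniform on $\{-1,+1\}^V$, and $\bar\mu=\pi(\xi)$. Thus $\|\bar\mu\|_{L^2}=\|\pi\|_2$. Since $x^\infty$ is odd in $\xi$, its mean is zero.

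Let $\xi^m$ be $\xi$ with coordinate $m$ flipped, and let $\partial_mf=f(\xi)-f(\xi^m)$. We use two standard facts [BLM13]. The Efron–Stein inequality gives, for $S\subseteq V$,

$$\mathbb E\big(f-\mathbb E[f\mid\xi_S]\big)^2\le\tfrac14\sum_{m\notin S}\mathbb E(\partial_mf)^2.\tag{4}$$

If $X=\sum_j\alpha_j\xi_j$ with $\sum_j\alpha_j^2\le1/d$, then $X$ is sub-Gaussian, and

$$\mathbb P(|X|>10\eta)\le2n^{-50},\qquad \mathbb E\,e^{dX^2/4}\le\sqrt2.\tag{5}$$

## 3 Main results

**Theorem 3.1 (Upper bound).** *Under Assumption 2.1, there is a constant $C$ such that every connected 3-uniform hypergraph with at most $n$ vertices and $d(\Gamma)\ge d\ge C\log n$ satisfies*

$$\|x^\infty-\kappa\bar\mu\|_{L^2}\le C\tau e^{C\tau^2}\,\|\bar\mu\|_{L^2}.$$

*Proof.* Apply (4) with $S=\emptyset$ to the centered function $x^\infty-\kappa\bar\mu$, and use Proposition 5.2(a). ∎

**Theorem 3.2 (Lower bound).** *Under Assumption 2.1, let $d=d(n)$ be integers with $\log n\ll d\le n^{1/200}$. For large $n$ there are connected 3-uniform hypergraphs with $(1-o(1))n\le|V|\le n$, effective degree in $[d,4d]$, minimum degree at least $n^{1/100}$ and no dominant vertex, for which the following holds.*

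*(a) With high probability,*
$$\frac{x^\infty}{\kappa\bar\mu}\ge\exp\Big(c\,\frac{\log n}{\sqrt d}\Big).$$

*(b) If also $d\ll\log^2n$, the hypergraphs can be chosen so that, in place of (a), we have $|x^\infty|\ge e^{c\tau}|\bar\mu|$ with high probability and*
$$\mathbb P(x^\infty\bar\mu<0)\to\tfrac12 .$$

*Proof.* Take the hypergraph of Proposition 6.1, with its parameter $R$, its sets $S,S'$ and the number $\sigma^2=\sum_{m\in S}\pi_m^2$. Write $\mu_A=\sum_{m\in A}\pi_m\xi_m$. By Proposition 6.1(a), no vertex is dominant, and $\mu_S/\sigma$ is asymptotically standard normal.

Since $\tau^2=o(\log n)$, Proposition 5.2(a) gives $\|\partial_mx^\infty\|_{L^2}\le n^{o(1)}\pi_m$ for every $m$. For $m\in S'$, Propositions 5.2(b) and 6.1(b) improve this bound to $C\pi_m$. By (4) and Proposition 6.1(a),

$$\big\|x^\infty-\mathbb E[x^\infty\mid\xi_S]\big\|_{L^2}\le\big(C\sqrt R+n^{-1/5}\big)\sigma,\qquad\|\bar\mu-\mu_S-\mu_{S'}\|_{L^2}\le n^{-1/4}\sigma.\tag{6}$$

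For (a), take $R=0$, so that $S'$ is empty. With high probability, both differences in (6) are at most $n^{-1/10}|\mu_S|$ in absolute value. Proposition 6.1(c) then gives $x^\infty/(\kappa\bar\mu)\ge e^{c\tau}(1-Cn^{-1/10})$. This is at least $e^{c\tau/2}$, because $\tau\ge n^{-1/400}$.

For (b), take $R=\lfloor\tau\rfloor$, so that $1\ll R\ll e^{c\tau}$. By (6) and Proposition 6.1(c), with high probability $x^\infty$ has the sign of $\mu_S$ and $|x^\infty|\ge e^{c\tau/2}\sigma$. On the other hand, $\mu_{S'}/(\sqrt R\,\sigma)$ is asymptotically standard normal, and $\|\bar\mu-\mu_{S'}\|_{L^2}\le2\sigma$. So with high probability $\bar\mu$ has the sign of $\mu_{S'}$ and $|\bar\mu|\le R\sigma$. Finally, $\mu_S$ and $\mu_{S'}$ are independent and symmetric. ∎

**Corollary 3.3 (Sharp threshold).** *Under Assumption 2.1, consider sequences of connected 3-uniform hypergraphs with at most $n$ vertices and no dominant vertex. The shift law (2) holds whenever $d(\Gamma)\gg\log^2n$. For every constant $K>0$, it fails for some such sequence with $d(\Gamma)\ge K\log^2n$.*

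*Proof.* Without a dominant vertex, $\bar\mu/\|\pi\|_2$ is asymptotically standard normal. The first claim therefore follows from Theorem 3.1. For the second, use Theorem 3.2(a) with $d=\lceil K\log^2n\rceil$. ∎

**Remark 3.4 (Sharp rate).** For $\log^2n\le d\le n^{1/200}$, the two theorems show that the worst-case relative $L^2$ error has exact order $\log n/\sqrt d$. Since $\|\pi\|_2\le d(\Gamma)^{-1/2}$, the assumptions of [CGL23] for unbiased states imply $d(\Gamma)\gg\log^2n$. Our examples with $d=O(\log^2n)$ thus lie outside their theorem.

**Remark 3.5 (Scope).** The threshold is a worst-case statement. Our examples have a polynomially large degree ratio and a small spectral gap. We do not determine the threshold among expanders, and we do not settle the one-dimensional torus simulated in [CGL23].

## 4 On the nonlinear effect

### 4.1 The first round

The formula in the next lemma is a rewriting of the one in [CGL23].

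**Lemma 4.1.** *We have*

$$x_i^{(1)}=\frac{(P\xi)_i}{z_i},\qquad z_i=\frac1\kappa+\frac{1-s(2\lambda)}2\,\langle\xi_j\xi_k\rangle_i\in[c,C].\tag{7}$$

*Moreover, $|\partial_mx^{(1)}_i|\le CP_{im}$ and $\|\partial_mx^{(1)}_i-2\kappa P_{im}\xi_m\|_{L^2}\le CP_{im}/\sqrt d$.*

*Proof.* Pairs with opposite signs contribute nothing to the numerator of (1), and the other pairs have weight 1. Also $w(\xi_j-\xi_k)=\kappa^{-1}+\frac12(1-s(2\lambda))\xi_j\xi_k$. This gives (7).

Flipping $\xi_m$ changes $z_i$ by at most $CP_{im}$, and $\partial_m(P\xi)_i=2P_{im}\xi_m$. This gives the first bound, together with

$$|\partial_mx^{(1)}_i-2\kappa P_{im}\xi_m|\le CP_{im}\big(|\langle\xi_j\xi_k\rangle_i|+|(P\xi^m)_i|\big).$$

The two terms in parentheses have second moments $1/|N_i|\le2/d$ and at most $1/d$, respectively. ∎

In particular, (4) gives $\|\pi(x^{(1)})-\kappa\bar\mu\|_{L^2}\le C\|\pi\|_2/\sqrt d$ on every hypergraph. The failures in Theorem 3.2 are therefore caused by the later rounds.

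### 4.2 Small states

Squares of vectors are taken entrywise. Let $\operatorname{var}_i(x)=(Px^2)_i-(Px)_i^2$. Call $x$ *small* if $\|x\|_\infty\le\eta_0$, where $\eta_0>0$ is a sufficiently small constant. The map $F$ preserves smallness.

**Lemma 4.2.** *If $x$ is small, then*

$$|F(x)_i-(Px)_i|\le C\operatorname{var}_i(x),\qquad F(x)_i^2\le(Px^2)_i-\tfrac12\operatorname{var}_i(x).\tag{8}$$

*If $x^{(1)}$ is small, then for every $t\ge1$, entrywise,*

$$(x^{(t)})^2\le CP^{t-1}\big[(P\xi)^2\big],\qquad|x^{(t)}-P^{t-1}x^{(1)}|\le CP^{t-1}\big[(P\xi)^2\big].\tag{9}$$

*Proof.* Writing $w$ for $w(x_j-x_k)$, we have

$$F(x)_i-(Px)_i=\frac{\langle(w-1)(x_j-(Px)_i)\rangle_i}{\langle w\rangle_i}.$$

Since $|w-1|\le C|x_j-x_k|$, Cauchy–Schwarz gives the first bound in (8). It implies $F(x)_i^2-(Px)_i^2\le2C\eta_0\operatorname{var}_i(x)$, which gives the second.

Iterating the second bound and using (7) gives the first part of (9). Also by (8),

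$$|x^{(u+1)}-Px^{(u)}|\le C\big(P(x^{(u)})^2-(x^{(u+1)})^2\big).$$

Apply $P^{t-1-u}$ and sum over $1\le u<t$. The right-hand side telescopes, which proves the second part. ∎

### 4.3 The difference of two trajectories

For small $x$ and $\{i,j,k\}\in H$, define

$$b_i^x(j,k):=\frac{w(x_j-x_k)+w'(x_j-x_k)\big(x_j+x_k-2F(x)_i\big)}{\langle w\rangle_i}-1.\tag{10}$$

Since $w'$ is odd, $\langle b_i^x\rangle_i=0$. By (8),

$$|b_i^x(j,k)|\le C\Big(|x_j-(Px)_i|+|x_k-(Px)_i|+\sqrt{\operatorname{var}_i(x)}\Big)\le\tfrac12.\tag{11}$$

Let $x^{(t)}$ and $y^{(t)}$ be two trajectories that are small at time 1. Let $b_i^{(t)}$ be the average of $b_i^x$ over the segment $x=(1-\rho)x^{(t)}+\rho y^{(t)}$, $0\le\rho\le1$.

Consider the following walk. Given $X_t$, choose $(X_{t+1},K_t)$ uniformly among the ordered pairs forming a hyperedge with $X_t$. Then $(X_t)$ has transition matrix $P$. We write $\mathbf P,\mathbf E$ for its law and expectation, and $\mathbf E_i$ when $X_1=i$. Put

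$$b_t:=b^{(t)}_{X_{t+1}}(X_t,K_t),\qquad\Lambda_T:=\prod_{t=1}^{T-1}(1+b_t).$$

**Lemma 4.3.** *For $t\ge1$, the norm $\|x^{(t)}-y^{(t)}\|_\infty$ is nonincreasing. For $T\ge1$,*

$$\pi\big(x^{(T)}-y^{(T)}\big)=\sum_i\pi_i\big(x_i^{(1)}-y_i^{(1)}\big)\,\mathbf E_i\Lambda_T.\tag{12}$$

*Proof.* Along a segment, each difference $x_j-x_k$ vanishes either identically or at most once. So the chain rule applies outside a finite set. By the symmetry between $j$ and $k$, the derivative of $F_i$ in the direction $v$ along the segment is $\langle(1+b_i^x)v_j\rangle_i$. Integrating gives

$$x_i^{(t+1)}-y_i^{(t+1)}=\big\langle(1+b_i^{(t)})(x_j^{(t)}-y_j^{(t)})\big\rangle_i.$$

The weights are positive and have mean one, which proves the first claim. Multiply by $\pi_i$, use $\pi_i/D_i=\pi_j/D_j$, and iterate to obtain (12). ∎

Let $h_t$ be the density of the law of $X_t$ with respect to $\pi$. Then $h_{t+1}=Ph_t$, and for $\{i,j,k\}\in H$,

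$$\mathbf P(X_{t+1}=i,\ X_t=j,\ K_t=k)=h_t(j)/\mathrm{vol}.\tag{13}$$

## 5 On the randomness of the initial state

Let $\xi'$ be obtained from $\xi$ by flipping a fixed set of coordinates, and let $y^{(t)}$ be the trajectory started from $\xi'$. Let $\mathcal E$ be an event, determined by $\xi$, on which

$$\|P\xi\|_\infty\le10\eta,\qquad\|P\xi'\|_\infty\le10\eta.\tag{14}$$

In this section $d\ge C\log n$ with $C$ large. By (7), on $\mathcal E$ both trajectories are bounded by $C\eta\le\eta_0$ from time 1 on. The walk is independent of $\xi$, and $X_1$ has an arbitrary law.

**Proposition 5.1.** *For all sufficiently large $T$,*

$$\mathbb E\Big[1_{\mathcal E}\,\mathbf E\sum_{t\ge1}b_t^2\Big]\le C\eta^2,\qquad\mathbb E\big[1_{\mathcal E}\,\mathbf E(\Lambda_T-1)^2\big]\le C\tau^2e^{C\tau^2}.$$

*Proof.* Take $T$ so large that $h_T\ge1/2$. We reveal the walk backward, using $\mathcal G_t=\sigma(X_u,K_u:u\ge t)$. Condition on $\mathcal G_{t+1}$, put $i=X_{t+1}$, and write $\langle\cdot\rangle$ for $\langle\cdot\rangle_i$. By (13), the conditional expectation of $f(X_t,K_t)$ is $\langle rf\rangle$, where

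$$r(j)=h_t(j)/h_{t+1}(i),\qquad\langle r\rangle=1.$$

We repeatedly use the following consequence of the tower property. If $Y_t\ge0$ is $\mathcal G_t$-measurable, $A_t$ is $\mathcal G_{t+1}$-measurable, and $\mathbf E[Y_t\mid\mathcal G_{t+1}]\le e^{A_t}$, then

$$\mathbf E\prod_{t=1}^{T-1}Y_te^{-A_t}\le1.\tag{15}$$

Put $g^{(t)}=(x^{(t)})^2+(y^{(t)})^2$ and $G(j,k)=g^{(t)}_j+g^{(t)}_k+(Pg^{(t)})_i$. Define

$$\iota_t=\langle(\sqrt r-1)^2\rangle,\qquad\psi_t=\langle G(\sqrt r-1)^2\rangle,\qquad q_t=\operatorname{var}_i(x^{(t)})+\operatorname{var}_i(y^{(t)}).$$

Let $I,\Psi,Q$ be their respective sums over $1\le t<T$. Since $r\le2+2(\sqrt r-1)^2$,

$$\langle f^2\rangle\le Cq_t\ \text{ and }\ f^2\le CG\quad\Longrightarrow\quad\langle rf^2\rangle\le C(q_t+\psi_t).\tag{16}$$

On $\mathcal E$, this applies to $f=b_i^{(t)}$ by (11).

*Step 1: the sum $I$.* We have $\langle r\cdot r^{-1/2}\rangle=1-\iota_t/2$. Along the path, the factors $r(X_t)$ multiply to $h_1(X_1)/h_T(X_T)\le2n^3$. By (15),

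$$\mathbf E\,e^{I/2}\le\sqrt{2n^3}\le n^2.\tag{17}$$

*Step 2: the sum $\Psi$.* Fix the path. The function $r$ does not depend on $\xi$. So (9) gives $\Psi\le CI\,\Xi$ on $\mathcal E$, where $\Xi$ is a convex combination of the variables $(P\xi)_m^2$ and $(P\xi')_m^2$ whose coefficients depend only on the path.

By (5) and Jensen's inequality, $\mathbb E\,e^{d\Xi/4}\le\sqrt2$. On $\mathcal E$ we also have $\Xi\le100\eta^2$. Use the first bound when $I\le8\log n$ and the second otherwise. For a small constant $c_1$, (17) gives

$$\mathbb E\big[1_{\mathcal E}\,\mathbf E\,e^{c_1\Psi/\eta^2}\big]\le\sqrt2+\mathbf E\big[e^{I/4};\,I>8\log n\big]\le3.\tag{18}$$

*Step 3: the sum $Q$.* Fix $\xi\in\mathcal E$, and put

$$f(j)=g^{(t)}_j-g^{(t+1)}_i,\qquad\delta(j)=|x^{(t)}_j-x^{(t+1)}_i|+|y^{(t)}_j-y^{(t+1)}_i|.$$

By (8), we have $\langle f\rangle\ge q_t/2$, $|f|\le G\le C\eta^2$ and $|f|\le C\delta\sqrt G$. Moreover, $\delta$ satisfies the hypotheses of (16). Since $r-1=2(\sqrt r-1)+(\sqrt r-1)^2$, Cauchy–Schwarz gives

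$$\langle rf\rangle\ge\tfrac12q_t-C\sqrt{q_t\psi_t}-\psi_t\ge\tfrac14q_t-C\psi_t.$$

By (16), $\langle rf^2\rangle\le C\eta^2(q_t+\psi_t)$. If $\alpha\eta^2$ is a sufficiently small positive constant, it follows that

$$\langle re^{-\alpha f}\rangle\le1-\alpha\langle rf\rangle+\alpha^2\langle rf^2\rangle\le\exp(-\alpha q_t/8+C\alpha\psi_t).$$

Along the path, the terms $f(X_t)$ telescope to at most $C\eta^2$. So (15) yields $\mathbf E\exp(\alpha Q/8-C\alpha\Psi)\le C$. Combining this with (18) by Cauchy–Schwarz, we obtain, for a small constant $c_2$,

$$\mathbb E\big[1_{\mathcal E}\,\mathbf E\,e^{c_2(Q+\Psi)/\eta^2}\big]\le C.\tag{19}$$

By (16), $\mathbf E\sum_{t<T}b_t^2\le C\,\mathbf E(Q+\Psi)$. Letting $T\to\infty$ proves the first claim.

*Step 4: the product.* Write $b=b_i^{(t)}$. Since $\langle b\rangle=0$, (16) gives

$$|\langle rb\rangle|=|\langle(\sqrt r-1)(\sqrt r+1)b\rangle|\le C\sqrt{\iota_t(q_t+\psi_t)}.$$

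Let $1\le|\theta|\le c/\eta$ with $c$ small. As $|b|\le C\eta$, we have $(1+b)^{2\theta}\le1+2\theta b+C\theta^2b^2$. Hence $\langle r(1+b)^{2\theta}\rangle\le e^{A_t}$, where

$$A_t=C\theta^2\eta^2\iota_t+\frac{c_2}{2\eta^2}(q_t+\psi_t).$$

Apply Cauchy–Schwarz twice, using (15) and (19). Then use (17) and Jensen's inequality. This gives

$$\mathbb E\big[1_{\mathcal E}\mathbf E\Lambda_T^\theta\big]\le\Big(\mathbb E\big[1_{\mathcal E}\mathbf E\,e^{\sum_tA_t}\big]\Big)^{1/2}\le C\big(\mathbf E\,e^{2C\theta^2\eta^2I}\big)^{1/4}\le Ce^{C'\theta^2\tau^2},$$

because $\eta^2\log n=\tau^2$.

Now take $\theta=\max(4,1/\tau)$. This value is admissible, since $n\ge d\ge C\log n$ makes $\eta$ and $\eta/\tau$ small. The inequality

$$(\Lambda-1)^2\le(\log\Lambda)^2e^{2|\log\Lambda|}\le C\theta^{-2}(\Lambda^\theta+\Lambda^{-\theta})$$

proves the second claim. ∎

**Proposition 5.2 (Influence of a vertex).** *If $d\ge C\log n$, then for every $m\in V$:*

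*(a)* $\|\partial_mx^\infty-2\kappa\pi_m\xi_m\|_{L^2}\le C\tau e^{C\tau^2}\pi_m$;

*(b)* $\|\partial_mx^\infty\|_{L^2}\le C\max_iP_{im}$.

*Proof.* Take $\xi'=\xi^m$, and let $\mathcal E$ be the event (14). Its complement has probability at most $4n^{-49}$ by (5). Its contribution is negligible, since $\tau\pi_m\ge n^{-4}$ and $\max_iP_{im}\ge n^{-3}$.

On $\mathcal E$, part (b) follows from Lemmas 4.1 and 4.3. For (a), use (12) and $\sum_i\pi_iP_{im}=\pi_m$ to write

$$\partial_m\pi(x^{(T)})-2\kappa\pi_m\xi_m=\sum_i\pi_i\,\partial_mx_i^{(1)}\,(\mathbf E_i\Lambda_T-1)+\sum_i\pi_i\big(\partial_mx_i^{(1)}-2\kappa P_{im}\xi_m\big).$$

By Lemma 4.1, Proposition 5.1 and Minkowski's inequality, the $L^2$ norm of the right-hand side on $\mathcal E$ is at most $C(\tau e^{C\tau^2}+d^{-1/2})\pi_m$. Let $T\to\infty$. ∎

## 6 On a class of hypergraphs that amplify influence

**Proposition 6.1.** *Let $d$ be as in Theorem 3.2, and let $0\le R\le\log n$ be an integer. For large $n$ there is a connected 3-uniform hypergraph with the size, effective degree and minimum degree stated in that theorem, and with the following properties. It has disjoint sets $S,S'$ of vertices, with $|S|\ge d$, $|S'|=Rd$, and $\pi$ constant on each. With $\sigma^2=\sum_{m\in S}\pi_m^2$ and $\mu_S=\sum_{m\in S}\pi_m\xi_m$:*

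*(a) $\sum_{m\in S'}\pi_m^2=R\sigma^2$ and $\sum_{m\notin S\cup S'}\pi_m^2\le n^{-1/2}\sigma^2$;*

*(b) $P_{im}\le2\pi_m$ for all $m\in S'$ and $i\in V$;*

*(c) with high probability, $\mathbb E[x^\infty\mid\xi_S]/(\kappa\mu_S)\ge e^{c\tau}$.*

The rest of the section proves this proposition.

### 6.1 The construction

Let $B\ge10^4$ be a large integer. It is fixed in the proof of Lemma 6.4, and until then all constants are independent of $B$. Put $L=\lfloor\log n/(200\log B)\rfloor$.

A *ladder* has disjoint vertex sets $U_k,Y_k,Y_k'$ for $0\le k\le L$. Their sizes are

$$|U_k|=d,\qquad|Y_k|=dB^{2L+k},\qquad|Y_k'|=dB^{2L+k}\ \ (k<L),\qquad|Y_L'|=dB^{10L}.$$

The vertices of the sets $U_k$ are called *hubs*. The hyperedges form complete tripartite *blocks* of two kinds.

- The *cell* $\mathcal C_k$, for $0\le k\le L$, is $U_k\times Y_k\times Y_k'$.
- The *bridge* $\mathcal B_k$, for $0\le k<L$, is $U_k\times U_{k+1}\times Y_{k+1}$ if $\lambda>0$, and $U_k\times U_{k+1}\times Y_k$ if $\lambda<0$.

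The *weight* of a block is its number of hyperedges. Let $\omega_k$ and $\omega_k'$ be the weights of $\mathcal C_k$ and $\mathcal B_k$. For $k<L$, put $T_k=\omega_k/\omega_k'$. This equals $B^{2L+k-1}$ if $\lambda>0$, and $B^{2L+k}$ if $\lambda<0$. The weight of a bridge is at most $B^{-L}$ times that of either adjacent cell, and $\omega'_{L-1}/\omega_L\le B^{-10L}$.

A ladder has $n_0\le2dB^{10L}\le2n^{11/200}$ vertices. Take $M=\lfloor n/n_0\rfloor$ copies of it and glue them in two places.

- Identify all copies of $Y_0'$, and call the resulting set $S$.
- Identify all copies of a fixed subset of $Y_L'$ of size $Rd$, and call the resulting set $S'$.

Every hyperedge contains at most one identified vertex, so the resulting hypergraph $\Gamma$ is simple. It is connected, has $(1-o(1))n\le|V|\le n$, and has minimum degree at least $d^2B^{2L}\ge n^{1/100}$.

The *parts* of $\Gamma$ are $S$, $S'$ (if nonempty), and the individual copies of the sets $U_k,Y_k,Y_k'$ with the identified vertices removed. Vertices in the same part have the same neighborhood. Hence states are constant on parts from time 1 on.

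Every part has at least $d$ vertices, and each row of $P$ is constant on parts. So $P_{ij}\le1/d$ and $d(\Gamma)\ge d$. A vertex of $Y_1'$ puts mass $1/2$ on $d$ hubs, so $d(\Gamma)\le4d$.

*Proof of Proposition 6.1(a) and (b).* The degrees on $S$ and $S'$ are $Md^2B^{2L}$ and $Md^2B^{3L}$. The sums of squared degrees over these sets are therefore $M^2d^5B^{6L}$ and $RM^2d^5B^{6L}$. Over the remaining vertices, the sum is at most $Mn_0^5\le n^{-1/2}M^2$. This proves (a).

Next, $\mathrm{vol}\le7M\omega_L$. For $m\in S'$ this gives $\pi_m\ge2/(7|Y_L'|)$, while $P_{im}\le1/(2|Y_L'|)$. This proves (b). ∎

### 6.2 On the random walk

Start the walk with $X_0$ uniform on $S$. The *type* of a vertex is the set $U_k$, $Y_k$ or $Y_k'$ from which it comes, and $k$ is its *level*.

The types form a Markov chain. From a given type, it picks an incident block with probability proportional to its weight. It then moves to one of the other two types of that block, chosen uniformly.

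The function $u_t=Mh_t/\mathrm{vol}$ depends only on the type. Let $\mathcal D$ be a block of weight $\omega$. By (13), the step from time $t$ goes from type $\alpha$ to a given other type through $\mathcal D$ with probability $\omega u_t(\alpha)$. Define

$$\Theta_t(\mathcal D)=\omega\Big(\max_{\mathcal D}u_t-\min_{\mathcal D}u_t\Big),\qquad J_t(k)=2\omega_k'\big(u_t(U_k)-u_t(U_{k+1})\big).$$

Both $\Theta_t(\mathcal B_k)$ and $J_t(k)$ vanish for $t<k$.

**Lemma 6.2.** *For large $B$, and then for large $n$, every block $\mathcal D$ and every $k<L$ satisfy*

$$\sum_{t\ge0}\Theta_t(\mathcal D)\le C,\qquad\sum_{t\ge0}\max(-J_t(k),0)\le\frac CB,\qquad\sum_{t\le T_k/20}J_t(k)\ge c.$$

*Proof.* *Sojourns.* From any type at level $k<L$, the walk moves up within two steps with probability at least $1/(5T_k)$, by going through $U_k$. At each step it moves down with probability at most $1/(BT_k)$. So a sojourn at level $k$ has mean length at most $10T_k$, and ends downward with probability at most $10/B$.

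Let $\vartheta_k$ be the hitting time of level $k$. From any starting point, let $m_k$ be the expected number of sojourns at level $k$ before $\vartheta_L$, and put $m_L=0$. The number of upcrossings of a bridge exceeds the number of downcrossings by at most one. Therefore

$$m_k\le1+\frac{10}B(m_k+m_{k+1}),$$

which gives $\max_km_k\le2$. Consequently:

- before $\vartheta_L$, each bridge is crossed downward at most $20/B$ times in expectation;
- $\mathbf E\vartheta_L\le B^{3L}$ from any starting point;
- $\mathbf E\vartheta_k\le40T_k/B$ for $k<L$, when the walk starts in $S$.

*Bridges.* Put $T_*=B^{4L}$. The walk leaves level $L$ with probability at most $B^{-10L}$ per step. So the expected number of bridge crossings between $\vartheta_L$ and $T_*+1$ is $O(B^{-2L})$.

Let $p_t^+$ and $p_t^-$ be the probabilities that the step from time $t$ crosses $\mathcal B_k$ upward and downward. We have shown that

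$$\sum_{t\le T_*}p_t^+\le C,\qquad\sum_{t\le T_*}p_t^-\le C/B.\tag{20}$$

Also $\Theta_t(\mathcal B_k)\le p_t^++p_t^-$, since each of the three types of the bridge can cross it.

From any type, the chain is at $U_L$ after $4B^{3L}+2$ steps with probability at least $1/8$. Indeed, it reaches level $L$ by time $4B^{3L}$ with probability at least $3/4$, and then stays there with probability $1-o(1)$. Two steps on a triangle end at any given corner with probability at least $1/4$.

By Doeblin's argument, the $\ell^1$ distance of the type chain from equilibrium at time $t$ is at most $2(7/8)^{\lfloor t/(4B^{3L}+2)\rfloor}$. This distance bounds every $\Theta_t(\mathcal D)$. Hence

$$\sum_{t>T_*}\Theta_t(\mathcal D)\le B^{-L}.\tag{21}$$

Together with (20), this proves the first claim for bridges.

*Cells.* Averaging on a triangle halves the oscillation. Accounting for the at most two adjacent bridges $\mathcal B$, the identity $u_{t+1}=Pu_t$ gives

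$$\Theta_{t+1}(\mathcal C_k)\le\big(\tfrac12+4B^{-L}\big)\Theta_t(\mathcal C_k)+2\sum_{\mathcal B}\Theta_t(\mathcal B).$$

Since $\Theta_0(\mathcal C_k)\le1$, summing over $t$ proves the first claim for cells.

*Currents.* The quantity $J_t(k)$ is obtained from $p_t^+-p_t^-$ by replacing the value of $u_t$ at the non-hub type of $\mathcal B_k$ with its value at the hub of the same cell. So

$$|J_t(k)-(p_t^+-p_t^-)|\le B^{-L}\big(\Theta_t(\mathcal C_k)+\Theta_t(\mathcal C_{k+1})\big).\tag{22}$$

The second claim follows from (20), (21) and (22).

Finally, $\vartheta_k\le T_k/40$ with probability at least $1/2$. Within the next $T_k/40$ steps, the walk leaves level $k$ upward with probability at least

$$1-\Big(1-\frac1{5T_k}\Big)^{\lfloor T_k/80\rfloor}-\frac{10}B\ge\frac1{1000}.$$

Thus $\sum_{t\le T_k/20}p_t^+\ge1/2000$. For large $B$, (20) and (22) give the third claim. ∎

### 6.3 On the states

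Let $\xi'$ be $\xi$ flipped on $S$, and let $y^{(t)}$ be its trajectory. Let $\zeta$ be the mean of $\xi$ on $S$. With high probability,

$$0<|\zeta|\le d^{-1/2}.\tag{23}$$

Let $\mathcal E$ be the event that the mean of $\xi$ on every part lies in $[-10\eta,10\eta]$. This event implies (14).

Fix $\xi_S$ satisfying (23), and write $\mathbb E_*=\mathbb E[\,\cdot\mid\xi_S,\mathcal E]$. By (5), $\mathbb P(\mathcal E^c\mid\xi_S)\le2n^{-49}$. Under $\mathbb E_*$, the means of the parts other than $S$ are independent and symmetric. All part means have second moment at most $1/d$.

Now $(P\xi)_i$ is a convex combination of part means, and $\langle\xi_j\xi_k\rangle_i$ is a convex combination of products of two part means. So (7) and (9) give, for $t\ge1$,

$$\mathbb E_*(x_i^{(t)})^2\le C/d,\qquad\mathbb E_*|x_i^{(t)}-\kappa(P^t\xi)_i|\le C/d.\tag{24}$$

The same bounds hold for $y^{(t)}$ and $\xi'$.

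For $2\le k\le L-2$, take hubs $j_0\in U_k$ and $j_1\in U_{k+1}$ in one ladder. Let $\gamma_t(k)$ be the average of $\mathbb E_*|x_{j_0}-x_{j_1}|$ over the segment $x=(1-\rho)x^{(t)}+\rho y^{(t)}$. By symmetry, it does not depend on the ladder.

**Lemma 6.3.** *We have $0\le\gamma_t(k)\le C/\sqrt d$ for $t\ge1$, and $\gamma_t(k)\ge c/\sqrt d$ for $2\le t\le T_k/20$.*

*Proof.* The upper bound follows from (24). For the lower bound, let $U$ be the part containing $j_0$.

A walk from $j_0$ uses a bridge within $t$ steps with probability at most $2t/T_k\le1/10$. A walk on a triangle is back at its start at time $t\ge2$ with probability at least $1/4$. Hence $P^t(j_0,U)\ge3/20$. To reach $U$ from $j_1$, the walk must move down from level $k+1$. Hence $P^t(j_1,U)\le t/(BT_{k+1})\le1/20$.

By (24), $x_{j_0}-x_{j_1}$ is within $C/d$ in $L^1$ of a linear combination of part means. In this combination, the mean on $U$ has coefficient at least $\kappa/10$. That mean is symmetric and independent of the other terms, and its expected absolute value is at least $c/\sqrt d$. The triangle inequality now gives the claim. ∎

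### 6.4 On the accumulated gain

**Lemma 6.4.** *For a suitable constant $B$, large $n$, and all $T>T_*$,*

$$\sum_{t=1}^{T-1}\mathbb E_*\mathbf E\,b_t\ge c\tau.$$

*Proof.* By (13) and $\langle b_i^{(t)}\rangle_i=0$,

$$\mathbf E\,b_t=\frac1M\sum_{(i,j,l)}b_i^{(t)}(j,l)\big(u_t(j)-u_t(i)\big),\tag{25}$$

where the sum runs over all six orderings of every hyperedge. We group the terms by blocks. The factor $1/M$ averages over the ladders.

By (11) and (24), $\mathbb E_*|b_i^{(t)}(j,l)|\le C/\sqrt d$. By Lemma 6.2, any one block therefore contributes $O(d^{-1/2})$ after summing over time. We use this bound for the seven blocks with index outside $[2,L-2]$.

Now fix a ladder and $2\le k\le L-2$. Let $x$ be small and constant on parts. Let $\operatorname{amp}(x)$ be the maximum of $|x|$ on the cells $k-1,\dots,k+2$ of this ladder. Let $\operatorname{osc}(x)$ be the larger of the oscillations of $x$ on the cells $k$ and $k+1$.

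If $\{i,j,l\}$ is a hyperedge of one of these two cells, then all but a fraction $2B^{-L}$ of the pairs in $N_i$ come from that cell. Thus

$$F(x)_i=\frac{x_j+x_l}2+O\big(B^{-L}\operatorname{amp}(x)\big),\qquad\langle w\rangle_i=w(x_j-x_l)+O\big(B^{-L}\operatorname{amp}(x)\big).\tag{26}$$

In particular, $\operatorname{osc}(F(x))\le\frac12\operatorname{osc}(x)+CB^{-L}\operatorname{amp}(x)$.

The maximum defining $\operatorname{amp}$ involves a bounded number of parts. So (24) gives, for every point $x=(1-\rho)x^{(t)}+\rho y^{(t)}$ of the segment,

$$\mathbb E_*\operatorname{amp}(x)^2\le\frac Cd,\qquad\mathbb E_*\operatorname{osc}(x)\le\frac{C(2^{-t}+B^{-L})}{\sqrt d}.\tag{27}$$

*Cells.* By (10) and (26), $b_i^x(j,l)=O(B^{-L}\operatorname{amp}(x))$ on $\mathcal C_k$. By Lemma 6.2, these cells contribute $O(LB^{-L}/\sqrt d)$ in total.

*Bridges.* Write a hyperedge of $\mathcal B_k$ as $\{o,v,v'\}$. Here $o$ and $v$ are hubs, and $v'$ lies in the cell of $v$. Put

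$$\Omega=\operatorname{osc}(x)+B^{-L}\operatorname{amp}(x)+\operatorname{amp}(x)^2.$$

By (26), each of the three vertices $i$ satisfies $F(x)_i=x_i+O(\Omega)$ and $\langle w\rangle_i=1+O(\Omega)$. Substituting into (10) and using (3), we find

$$b^x_v(o,v')=2\lambda|x_o-x_v|+O(\Omega),\qquad b^x_{v'}(o,v)=2\lambda|x_o-x_v|+O(\Omega).$$

In the sum of the two terms at $o$, the contributions of $w'$ cancel, so

$$b^x_o(v,v')+b^x_o(v',v)=O(\Omega).$$

The six orderings of this hyperedge, with $b^x$ in place of $b^{(t)}$, therefore sum to

$$\big(4\lambda|x_o-x_v|+O(\Omega)\big)\big(u_t(o)-u_t(v)\big)+O\big(\operatorname{amp}(x)\,|u_t(v)-u_t(v')|\big).$$

The vertex $o$ lies in $U_k$ if $\lambda>0$, and in $U_{k+1}$ if $\lambda<0$. In both cases,

$$4\lambda\omega_k'\big(u_t(o)-u_t(v)\big)=2|\lambda|J_t(k).$$

Average over the segment and take $\mathbb E_*$. By (27), the contribution of $\mathcal B_k$ to (25) is $2|\lambda|\gamma_t(k)J_t(k)$, up to an error of at most

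$$C\Big(\frac{2^{-t}+B^{-L}}{\sqrt d}+\frac1d\Big)\Theta_t(\mathcal B_k)+\frac{CB^{-L}}{\sqrt d}\big(\Theta_t(\mathcal C_k)+\Theta_t(\mathcal C_{k+1})\big).$$

*Summation.* Recall that $\Theta_t(\mathcal B_k)=0$ for $t<k$. By Lemma 6.2, all the errors sum to $O(d^{-1/2}+L/d)$. By Lemmas 6.2 and 6.3, for each $k\in[2,L-2]$,

$$\sum_{t=1}^{T-1}\gamma_t(k)J_t(k)\ge\frac{c-C/B}{\sqrt d}.$$

Fix $B$ so large that $C/B\le c/2$. Then $L=\Theta(\log n)$, the main terms sum to at least a constant times $\tau$, and the errors are $o(\tau)$. ∎

*Proof of Proposition 6.1(c).* Note that $\eta^2=\tau/\sqrt d$. By Proposition 5.1 and Markov's inequality, with high probability $\xi_S$ satisfies both (23) and

$$\mathbb E_*\mathbf E\sum_{t\ge1}b_t^2\le\tau d^{-1/4}.$$

Fix such a $\xi_S$. For $|b|\le1/2$ we have $\log(1+b)\ge b-b^2$. Lemma 6.4 and Jensen's inequality then give, for $T>T_*$,

$$\mathbb E_*\mathbf E\Lambda_T\ge\exp\big(\mathbb E_*\mathbf E\log\Lambda_T\big)\ge e^{c\tau}.\tag{28}$$

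Flipping $S$ changes $(P\xi)_i$ by $2\zeta P(i,S)$. On $\mathcal E$, we have $\langle\xi_j\xi_k\rangle_i=O(\eta^2)$, and the flip changes this quantity by $O(\eta|\zeta|P(i,S))$. So (7) gives

$$x_i^{(1)}-y_i^{(1)}=2\kappa\zeta P(i,S)\big(1+O(\eta^2)\big).$$

By reversibility, $\pi_i\zeta P(i,S)=\mu_S\,\mathbf P(X_1=i)$. Since $\Lambda_T>0$, (12) yields

$$\frac{\pi(x^{(T)}-y^{(T)})}{2\kappa\mu_S}\ge(1-C\eta^2)\,\mathbf E\Lambda_T.$$

Take $\mathbb E_*$, use (28), and let $T\to\infty$. As $\eta^2=o(\min(1,\tau))$, we obtain, with a smaller constant $c$,

$$\frac{\mathbb E_*[x^\infty-y^\infty]}{2\kappa\mu_S}\ge e^{c\tau}.$$

Flipping all coordinates outside $S$ preserves the conditional law and turns $\xi'$ into $-\xi$. Hence $\mathbb E_*y^\infty=-\mathbb E_*x^\infty$, and the left-hand side equals $\mathbb E_*x^\infty/(\kappa\mu_S)$.

Finally, $\mathbb E[x^\infty\mid\xi_S]=\mathbb E_*x^\infty+O(n^{-49})$, while $|\mu_S|\ge n^{-3}$ and $\tau\ge n^{-1/400}$. The error is absorbed by decreasing $c$ once more. ∎
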